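\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator*{\argmin}{arg\,min}

\title[Tuning ordered smoothers without chaining]
{Tuning Tikhonov regularizers and other ordered smoothers at constant cost:
a proof without chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bellec and Yang proved that $Q$-aggregation of ordered linear smoothers,
such as Tikhonov regularizers with a common penalty matrix, has regret at
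most $C\sigma^2$ whatever the size of the family. Their proof rests on
generic chaining, concentration of suprema and slicing. We give a short,
self-contained proof that uses none of these tools. The key observation is
that along a coordinatewise increasing sequence of nonnegative weights, the
Chernoff bound for a weighted sum of independent variables holds
simultaneously for the whole sequence, with no loss. The theorem then follows
from the moment generating functions of the $N(0,1)$ and $\chi^2_1$
distributions. The constants are explicit: the regret is at most
$38\sigma^2$, and the excess loss is at most $22\sigma^2x$ with probability
at least $1-4e^{-x}$. One further lemma recovers the extension to several
ordered families.
\end{abstract}

\maketitle

\section{Introduction}

Let $y\in\R^n$ be a response vector and $X\in\R^{n\times p}$ a deterministic
design. Each positive definite $K\in\R^{p\times p}$ and each $\lambda>0$
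define a Tikhonov regularizer
\[
\hat w(K,\lambda)=\argmin_{w\in\R^p}\big(\|Xw-y\|^2+\lambda w^TKw\big)
=(X^TX+\lambda K)^{-1}X^Ty .
\]
The best value of $\lambda$ is unknown, and one would like to know how much
is lost by learning it from $y$. Bellec and Yang \cite{BY} showed that the
loss is at most a constant multiple of the noise variance. This note gives an
elementary proof of their theorem.

\subsection*{Problem statement}
We assume throughout that
\begin{equation}\label{model}
y=\mu+\eps,\qquad \eps\sim N(0,\sigma^2I_n),
\end{equation}
with $\mu\in\R^n$ unknown and $\sigma>0$ known. Given deterministic
$n\times n$ matrices $A_1,\dots,A_M$, the \emph{regret} of an estimator
$\hat y$ is
\[
\E\|\hat y-\mu\|^2-R^*,\qquad\text{where}\quad
R^*=\min_{j=1,\dots,M}\E\|A_jy-\mu\|^2 .
\]
The aim is a bound on the regret that involves neither $M$ nor $R^*$.

\subsection*{Ordered linear smoothers}
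The relevant structure was identified by Kneip \cite{Kneip}.

\begin{definition}\label{def:ordered}
A finite set $F$ of symmetric $n\times n$ matrices is a \emph{family of
ordered linear smoothers} if, for all $A,B\in F$, we have
(i) $0\preceq A\preceq I_n$, (ii) $AB=BA$, and
(iii) $A\preceq B$ or $B\preceq A$.
\end{definition}

Call a set of vectors a \emph{chain} if it is totally ordered by
coordinatewise comparison. Commuting symmetric matrices share an orthonormal
eigenbasis. In that basis, Definition~\ref{def:ordered} says that the
diagonals of the matrices form a chain in $[0,1]^n$.

For example, $X\hat w(K,\lambda)=\Gamma(\Gamma+\lambda I_n)^{-1}y$ with
$\Gamma=XK^{-1}X^T$. The matrix $\Gamma(\Gamma+\lambda I_n)^{-1}$ is diagonal
in an eigenbasis of $\Gamma$, and its eigenvalues
$\gamma_i/(\gamma_i+\lambda)\in[0,1]$ are nonincreasing in $\lambda$. So for
fixed $K$, every grid of tuning parameters gives an ordered family. The grid
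may include $\lambda=0$, which corresponds to the orthogonal projection onto
the range of $X$.

\subsection*{Overview of the literature}
Kneip \cite{Kneip} showed that minimizing Mallows' $C_p$ over an ordered
family gives regret at most $C\sigma\sqrt{R^*}+C\sigma^2$. Under a condition
on the grid, exponential weights reduce this to order
$\sigma^2\log(2+R^*/\sigma^2)$ \cite{CGK}. For families that need not be
ordered, regret of order $\sigma^2\log M$ is available through exponential
weights \cite{LB,DS} or $Q$-aggregation \cite{Bellec}. The bound $C\sigma^2$
for $Q$-aggregation of an ordered family is \cite[Theorem 3.1]{BY}.

The analyses of ordered families all have to control the maximum of a process
with negative drift, and those we know of do so by chaining. K\"unzel,
Pollard and Yang \cite{KPY}, who rework Kneip's argument, cut the family into
strata and chain within each. The theory of ordered processes \cite{Golubev}
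rests on a Dudley-type bound. The proof in \cite{BY} first bounds Talagrand's
$\gamma_1$ and $\gamma_2$ functionals of the family. It then treats a linear
process by generic chaining and Gaussian concentration, and a quadratic
process by the Hanson--Wright inequality, mixed-tail chaining and a
concentration inequality for suprema of quadratic forms. Finally it sums
over dyadic slices.

\subsection*{Along a chain, the Chernoff bound needs no union bound}
We replace all of these steps by a single inequality. If $\xi$ has
independent coordinates and $0\le s_1\le\dots\le s_m$ coordinatewise, then
\begin{equation}\label{eq:intro}
\PP\Big(\max_{j\le m}\big(s_j^T\xi-\log\E e^{s_j^T\xi}\big)>x\Big)\le e^{-x}.
\end{equation}
The proof is a telescoping sum (Lemma~\ref{lem:max}). The negative drift is
already part of \eqref{eq:intro}, so no localization is needed, and the
linear and quadratic processes are handled in the same way.

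The ideas behind \eqref{eq:intro} are classical. When the $s_j$ are
indicators of nested sets, it is a case of Ville's martingale inequality
\cite{Ville}. In general the likelihood ratios
$e^{s_j^T\xi}/\E e^{s_j^T\xi}$ do not form a martingale. However, monotone
likelihood ratios imply stochastic ordering \cite{Lehmann}, and so they form a
\emph{demimartingale} in the sense of Newman and Wright \cite{NW}. Our
telescoping sum is their extension of Doob's maximal inequality, written as a
change of measure. A Ville inequality for demi-supermartingales was recently
used to combine e-values in \cite{MRSWW}. We also keep two algebraic steps
from earlier work: the deterministic inequality of \cite{Bellec}, and the
separation into a linear and a quadratic part used in \cite{KPY,BY}. The
contribution of this note is to observe that, up to constant factors, both
parts are dominated by log-likelihood ratios along a chain, so that
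\eqref{eq:intro} suffices. All the lemmas are proved in full below.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius
norm and $t_+=\max(t,0)$. Inequalities between vectors are coordinatewise,
and $A\preceq B$ means that $B-A$ is positive semi-definite.

\section{The estimator}

Let $\Lambda_M=\{\theta\in\R^M:\theta\ge0,\ \sum_j\theta_j=1\}$ and
$A_\theta=\sum_j\theta_jA_j$. The estimator studied in \cite{BY} is
$A_{\hat\theta}y$, where $\hat\theta$ is any minimizer over $\Lambda_M$ of
\begin{equation}\label{eq:H}
H(\theta)=\|A_\theta y-y\|^2+2\sigma^2\trace A_\theta
+\frac12\sum_{j=1}^M\theta_j\|(A_\theta-A_j)y\|^2 .
\end{equation}
This is Mallows' $C_p$ plus the $Q$-aggregation penalty of
\cite{Rigollet,DRZ}; see \cite{DRXZ,Bellec} for its use with linear
estimators.

\section{Constant regret for one ordered family}

\begin{theorem}\label{thm:main}
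In the model \eqref{model}, suppose that $\{A_1,\dots,A_M\}$ is a family of
ordered linear smoothers and that $\hat\theta$ minimizes \eqref{eq:H} over
$\Lambda_M$. Then
\begin{equation}\label{eq:mean}
\E\|A_{\hat\theta}y-\mu\|^2-\min_{j=1,\dots,M}\E\|A_jy-\mu\|^2\le38\sigma^2 .
\end{equation}
Moreover, for every $k\in\{1,\dots,M\}$ and every $x\ge0$,
\begin{equation}\label{eq:tail}
\PP\Big(\|A_{\hat\theta}y-\mu\|^2-\|A_ky-\mu\|^2\le22\sigma^2x\Big)
\ge1-4e^{-x}.
\end{equation}
\end{theorem}

Taking for $k$ an index of minimal risk gives both assertions of
\cite[Theorem 3.1]{BY}. The estimator and the hypotheses are the same, and
the unspecified constants there become $38$, $22$ and $4$. The example after
Definition~\ref{def:ordered} yields the following special case.

\begin{corollary}[Tikhonov regularizers]
Fix $K$ and a grid $\lambda_1,\dots,\lambda_M$, and define $A_j$ by
$A_jy=X\hat w(K,\lambda_j)$. Then
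$\tilde w=\sum_j\hat\theta_j\hat w(K,\lambda_j)$ satisfies
\[
\E\|X\tilde w-\mu\|^2\le\min_{j=1,\dots,M}\E\|X\hat w(K,\lambda_j)-\mu\|^2
+38\sigma^2 .
\]
\end{corollary}

\section{Several ordered families or penalty matrices}

With $q$ candidate penalty matrices, each with its own grid, the smoothers
form a union of $q$ ordered families. Members of different families need not
commute. The method also gives \cite[Theorem 4.1]{BY}, which covers this
situation.

\begin{theorem}\label{thm:multi}
In the model \eqref{model}, suppose that $\{A_1,\dots,A_M\}$ is contained in
a union of $q$ families of ordered linear smoothers and that $\hat\theta$
minimizes \eqref{eq:H} over $\Lambda_M$. Then the regret of
$A_{\hat\theta}y$ is at most $71\sigma^2(12+\log q)$. Moreover, for every
$k\in\{1,\dots,M\}$ and every $x\ge0$,
\[
\PP\Big(\|A_{\hat\theta}y-\mu\|^2-\|A_ky-\mu\|^2
\le71\sigma^2(x+11+\log q)\Big)\ge1-e^{-x}.
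\]
\end{theorem}

We have not tried to optimize the constants in either theorem.

\section{Proofs}

Dividing $y$, $\mu$ and $\eps$ by $\sigma$ does not change the minimizers of
\eqref{eq:H}, so we assume from now on that $\sigma=1$. For an $n\times n$
matrix $D$, put
\[
\Delta(D)=2\eps^TDy-2\trace D-\tfrac12\|Dy\|^2 .
\]
The first lemma is \cite[Proposition 3.2]{Bellec}, which is also the starting
point of \cite{BY}.

\begin{lemma}[Deterministic inequality]\label{lem:det}
For all matrices $A_1,\dots,A_M$ and every $k$,
\[
\|A_{\hat\theta}y-\mu\|^2-\|A_ky-\mu\|^2\le\max_{j=1,\dots,M}\Delta(A_j-A_k).
\]
\end{lemma}

\begin{proof}
Let $D_j=A_j-A_k$ and $h=\sum_j\hat\theta_jD_jy=A_{\hat\theta}y-A_ky$, and let
$e_k$ be the $k$-th vertex of $\Lambda_M$. The sum in \eqref{eq:H} is a
variance, equal to $\sum_j\theta_j\|D_jy\|^2-\|\sum_j\theta_jD_jy\|^2$. Hence
for $t\in[0,1]$, the difference $H(e_k+t(\hat\theta-e_k))-H(e_k)$ equals
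\[
\tfrac12t^2\|h\|^2+2t\,h^T(A_ky-y)
+t\sum_j\hat\theta_j\big(2\trace D_j+\tfrac12\|D_jy\|^2\big).
\]
This is minimal at $t=1$, so its derivative there is nonpositive. Since
$y=\mu+\eps$, this reads
\[
\|h\|^2+2h^T(A_ky-\mu)\le\sum_j\hat\theta_j\Delta(D_j).
\]
The left side is $\|A_{\hat\theta}y-\mu\|^2-\|A_ky-\mu\|^2$, and the right
side is at most $\max_j\Delta(D_j)$.
\end{proof}

\begin{lemma}[Chernoff bound along a chain]\label{lem:max}
Let $\xi\in\R^n$ have independent coordinates. Let $S\subset\R^n$ be a finite
chain containing $0$, on which $\psi(s)=\log\E e^{s^T\xi}$ is finite. Then for
all $x\ge0$,
\[
\PP\Big(\max_{s\in S}\big(s^T\xi-\psi(s)\big)>x\Big)\le2e^{-x}.
\]
\end{lemma}

\begin{proof}
Every $s\in S$ satisfies $s\ge0$ or $s\le0$, and replacing $(s,\xi)$ by
$(-s,-\xi)$ exchanges the two cases. It is therefore enough to prove the
bound $e^{-x}$ for a chain $0=s_0\le s_1\le\dots\le s_m$.

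Let $P_0$ be the law of $\xi$, and let $P_j$ be the probability measure with
density $L_j(z)=\exp(s_j^Tz-\psi(s_j))$ with respect to $P_0$. Define
\[
U_j=\Big\{z\in\R^n:\max_{0\le l\le j}L_l(z)>e^x\Big\},
\qquad\text{so that}\quad
\emptyset=U_0\subset U_1\subset\dots\subset U_m .
\]
Since all $s_l\ge0$, these sets are \emph{increasing}: if $z\in U_j$ and
$z'\ge z$, then $z'\in U_j$. We claim that
\begin{equation}\label{eq:mono}
P_j(U)\ge P_{j-1}(U)\qquad\text{for every increasing Borel set }U .
\end{equation}
Indeed, both are product measures. The $i$-th factor of $P_j$ has density
$r(t)\propto e^{(s_{j,i}-s_{j-1,i})t}$ with respect to the $i$-th factor of
$P_{j-1}$, and $r$ is nondecreasing. If $J\subset\R$ is increasing, then either
$r\ge1$ on $J$ or $r\le1$ outside $J$. In both cases the factor of $P_j$ gives
$J$ at least as much mass as the factor of $P_{j-1}$. The sections of $U$ along
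each coordinate are increasing subsets of $\R$, so \eqref{eq:mono} follows from
Fubini's theorem by exchanging the factors one at a time.

On $U_j\setminus U_{j-1}$ we have $L_j>e^x$. Together with \eqref{eq:mono},
this gives
\[
e^xP_0(U_j\setminus U_{j-1})\le P_j(U_j)-P_j(U_{j-1})
\le P_j(U_j)-P_{j-1}(U_{j-1}).
\]
Summing over $j=1,\dots,m$ yields $e^xP_0(U_m)\le P_m(U_m)\le1$.
\end{proof}

For $g\sim N(0,1)$, $b\in\R$ and $t<1/2$, a Gaussian integral gives
\begin{equation}\label{eq:mgf}
\log\E e^{t(g^2-1)+bg}
=-t-\tfrac12\log(1-2t)+\frac{b^2}{2(1-2t)}
\le\frac{t^2+b^2/2}{1-2t_+},
\end{equation}
where the inequality uses
$-t-\frac12\log(1-2t)=\int_0^t\frac{2u}{1-2u}\,du$.

\begin{lemma}[One ordered family]\label{lem:one}
Let $F$ be a family of ordered linear smoothers, let $\bar A\in F$, and put
$Z=\max_{B\in F}\Delta(B-\bar A)$. Then $\PP(Z>22x)\le4e^{-x}$ for all
$x\ge0$, and $\E Z\le38$.
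\end{lemma}

\begin{proof}
We work in a common orthonormal eigenbasis of $F$, in which $\eps$ is still
standard normal. As $B$ ranges over $F$, the diagonal $d$ of $B-\bar A$ ranges
over a chain in $[-1,1]^n$ that contains $0$. Expanding $y=\mu+\eps$ gives
$\Delta(B-\bar A)=G(d)+W(d)$, where
\begin{align*}
G(d)&=\sum_{i=1}^n\Big[(2d_i-d_i^2)\,\mu_i\eps_i-\tfrac12d_i^2\mu_i^2\Big],\\
W(d)&=\sum_{i=1}^n\Big[(2d_i-\tfrac12d_i^2)(\eps_i^2-1)-\tfrac12d_i^2\Big].
\end{align*}
The functions $2t-t^2$ and $2t-t^2/2$ are increasing on $[-1,1]$ and vanish at
$0$. So in each of the two cases below, the vectors $s$ again form a chain
containing $0$.

\emph{Linear part.} Take $\xi_i=\mu_i\eps_i$ and $s_i=(2d_i-d_i^2)/9$. Then
$|s_i|\le|d_i|/3$, so
$\psi(s)=\frac12\sum_is_i^2\mu_i^2\le\frac1{18}\sum_id_i^2\mu_i^2$. Therefore
\[
G(d)\le9\big(s^T\xi-\psi(s)\big).
\]

\emph{Quadratic part.} Take $\xi_i=\eps_i^2-1$ and $s_i=(2d_i-d_i^2/2)/13$.
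If $d_i\ge0$, then $0\le s_i\le2d_i/13$, and \eqref{eq:mgf} bounds
$\log\E e^{s_i\xi_i}$ by $4d_i^2/117$. If $d_i\le0$, then $5d_i/26\le s_i\le0$,
and the bound is $25d_i^2/676$. Both are at most $d_i^2/26$. Therefore
\[
W(d)\le13\big(s^T\xi-\psi(s)\big).
\]

By Lemma~\ref{lem:max}, each of $\max_dG(d)/9$ and $\max_dW(d)/13$ exceeds $x$
with probability at most $2e^{-x}$. This proves the tail bound. It also shows
that each has mean at most $\int_0^\infty\min(1,2e^{-x})\,dx=1+\log2$, so
$\E Z\le22(1+\log2)<38$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Lemma~\ref{lem:det} with Lemma~\ref{lem:one} for
$F=\{A_1,\dots,A_M\}$ and $\bar A=A_k$. The tail bound gives \eqref{eq:tail}.
The bound on the mean, for an index $k$ of minimal risk, gives
\eqref{eq:mean}.
\end{proof}

The rest of this section is needed only for Theorem~\ref{thm:multi}, where
$\bar A$ may lie outside $F$. We cut $F$ into blocks of unit size, much as in
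the stratification of \cite[Section 3.3]{KPY}, and apply Lemma~\ref{lem:one}
to each block.

\begin{lemma}[A reference matrix outside the family]\label{lem:outside}
Let $F$ be a family of ordered linear smoothers and let $\bar A$ be any
symmetric matrix with $0\preceq\bar A\preceq I_n$. Then for all $x\ge0$,
\[
\PP\Big(\max_{B\in F}\Delta(B-\bar A)>71x\Big)\le e^{11-x}.
\]
\end{lemma}

\begin{proof}
Consider the norm given by $\|D\|_\mu^2=\|D\|_F^2+\|D\mu\|^2$. For symmetric
$D$ with eigenvalues $d_i$, we have $\|D\|_\mu^2=\sum_id_i^2(1+\mu_i^2)$ in an
eigenbasis of $D$. Since $(a+b)^2\ge a^2+b^2$ for $a,b\ge0$,
\begin{equation}\label{eq:super}
\|C-A\|_\mu^2\ge\|C-B\|_\mu^2+\|B-A\|_\mu^2
\qquad\text{for }A\preceq B\preceq C\text{ in }F .
\end{equation}

\emph{Blocks.} List $F$ in increasing order. Let $B_1$ be its first element,
and let $B_{l+1}$ be the first element after $B_l$ with
$\|B_{l+1}-B_l\|_\mu>1$, as long as there is one. This cuts $F$ into
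consecutive blocks $T_l$, where $T_l$ starts at $B_l$. Put
\[
V_l=B_l-\bar A,\qquad D_l=(\text{last element of }T_l)-B_l ,
\]
so that $\|D_l\|_\mu\le1$. Let $l_0$ minimize $\|V_l\|_\mu$. By
\eqref{eq:super} and the triangle inequality,
\begin{equation}\label{eq:growth}
|l-l_0|\le\|B_l-B_{l_0}\|_\mu^2\le4\|V_l\|_\mu^2 .
\end{equation}
For any matrices $V$ and $D$, expanding the squares shows that
\[
\Delta(V+D)=2\Delta(V/2)+\Delta(D)+\|Dy\|^2-\|Dy+\tfrac12Vy\|^2 .
\]
For $B\in T_l$ we have $\|(B-B_l)y\|\le\|D_ly\|$, as is seen in the common
eigenbasis. Hence
\begin{equation}\label{eq:three}
\max_{B\in T_l}\Delta(B-\bar A)
\le2\Delta(V_l/2)+\max_{B\in T_l}\Delta(B-B_l)+\|D_ly\|^2 .
\end{equation}

\emph{One block.} Fix $u\ge0$. By Lemma~\ref{lem:one}, the middle term on the
right of \eqref{eq:three} exceeds $22u$ with probability at most $4e^{-u}$.
The other two terms each involve a single symmetric matrix. In an eigenbasis
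of $V_l$, with eigenvalues $v_i\in[-1,1]$,
\[
2\Delta(V_l/2)=-\tfrac14\|V_l\|_\mu^2
+\sum_i\Big[(2v_i-\tfrac14v_i^2)(\eps_i^2-1)
+(2v_i-\tfrac12v_i^2)\mu_i\eps_i\Big].
\]
Divide by $45$ and apply \eqref{eq:mgf} to each summand, with
$|t|\le|v_i|/20$ and $|b|\le|v_i\mu_i|/18$. This gives
\[
\log\E e^{2\Delta(V_l/2)/45}
\le\Big(-\frac1{180}+\frac1{360}\Big)\|V_l\|_\mu^2=-\frac{\|V_l\|_\mu^2}{360}.
\]
By Markov's inequality, $2\Delta(V_l/2)$ exceeds $45u-\|V_l\|_\mu^2/8$ with
probability at most $e^{-u}$. Similarly, in an eigenbasis of $D_l$, with
eigenvalues $d_i\in[0,1]$,
\[
\|D_ly\|^2=\|D_l\|_\mu^2+\sum_i\big[d_i^2(\eps_i^2-1)+2d_i^2\mu_i\eps_i\big].
\]
Now \eqref{eq:mgf} with $t=d_i^2/4$ and $b=d_i^2\mu_i/2$ gives
$\log\E e^{\|D_ly\|^2/4}\le\|D_l\|_\mu^2/2\le1/2$. So $\|D_ly\|^2$ exceeds $4u$
with probability at most $2e^{-u}$. Inserting the three bounds in
\eqref{eq:three} and using \eqref{eq:growth}, we obtain
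\[
\PP\Big(\max_{B\in T_l}\Delta(B-\bar A)>71u-\frac{|l-l_0|}{32}\Big)\le7e^{-u}.
\]

\emph{All blocks.} For block $l$ choose $u=x+|l-l_0|/2272$. Since
$2272=71\cdot32$, the threshold becomes $71x$. The probabilities sum to at
most
\[
7e^{-x}\sum_{j\in\mathbb Z}e^{-|j|/2272}\le7(1+2\cdot2272)e^{-x}\le e^{11-x}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Apply Lemma~\ref{lem:outside} to each of the $q$ families, with $\bar A=A_k$
and with $x+11+\log q$ in place of $x$. By the union bound,
\[
\PP\Big(\max_{j=1,\dots,M}\Delta(A_j-A_k)>71(x+11+\log q)\Big)\le e^{-x}.
\]
Lemma~\ref{lem:det} turns this into the stated tail bound. Integrating over
$x\ge0$, for an index $k$ of minimal risk, gives the regret bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bellec}
P.~C. Bellec.
Optimal bounds for aggregation of affine estimators.
\emph{Ann. Statist.} 46 (2018), 30--59.

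\bibitem{BY}
P.~C. Bellec and D.~Yang.
The cost-free nature of optimally tuning Tikhonov regularizers and other
ordered smoothers.
\emph{Proc. 37th ICML}, PMLR 119 (2020), 746--755.
Theorem numbers refer to arXiv:1905.12517.

\bibitem{CGK}
E.~Chernousova, Yu.~Golubev and E.~Krymova.
Ordered smoothers with exponential weighting.
\emph{Electron. J. Stat.} 7 (2013). arXiv:1211.4207.

\bibitem{DRXZ}
D.~Dai, P.~Rigollet, L.~Xia and T.~Zhang.
Aggregation of affine estimators.
\emph{Electron. J. Stat.} 8 (2014), 302--327.

\bibitem{DRZ}
D.~Dai, P.~Rigollet and T.~Zhang.
Deviation optimal learning using greedy $Q$-aggregation.
\emph{Ann. Statist.} 40 (2012), 1878--1905.

\bibitem{DS}
A.~S. Dalalyan and J.~Salmon.
Sharp oracle inequalities for aggregation of affine estimators.
\emph{Ann. Statist.} 40 (2012). arXiv:1104.3969.

\bibitem{Golubev}
Yu.~Golubev.
On universal oracle inequalities related to high-dimensional linear models.
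\emph{Ann. Statist.} 38 (2010). arXiv:1011.2378.

\bibitem{Kneip}
A.~Kneip.
Ordered linear smoothers.
\emph{Ann. Statist.} 22 (1994), 835--866.

\bibitem{KPY}
S.~R. K\"unzel, D.~Pollard and D.~Yang.
Remarks on Kneip's linear smoothers.
arXiv:1405.1744, 2014.

\bibitem{Lehmann}
E.~L. Lehmann.
Ordered families of distributions.
\emph{Ann. Math. Statist.} 26 (1955), 399--419.

\bibitem{LB}
G.~Leung and A.~R. Barron.
Information theory and mixing least-squares regressions.
\emph{IEEE Trans. Inform. Theory} 52 (2006), 3396--3410.

\bibitem{MRSWW}
J.~Ming, A.~Ramdas, Y.~Shen, R.~Wang and I.~Waudby-Smith.
Combining e-values using demi-supermartingales.
arXiv:2603.10329, 2026.

\bibitem{NW}
C.~M. Newman and A.~L. Wright.
Associated random variables and martingale inequalities.
\emph{Z. Wahrsch. Verw. Gebiete} 59 (1982), 361--371.

\bibitem{Rigollet}
P.~Rigollet.
Kullback--Leibler aggregation and misspecified generalized linear models.
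\emph{Ann. Statist.} 40 (2012), 639--665.

\bibitem{Ville}
J.~Ville.
\emph{\'Etude critique de la notion de collectif}.
Gauthier-Villars, Paris, 1939.

\end{thebibliography}

\end{document}
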